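\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dTV}{d_{TV}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hS}{\hat S}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{#1: }}

\begin{document}

\title{When Is a Component of the Lasso Distributed Like a Thresholding Estimator?\\
Berry--Esseen Bounds and a Converse for Fixed Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the distribution of a single component of the Lasso with the family of soft-thresholded normal distributions, in a Gaussian regression with a nonstochastic design in general position. Up to a logarithmic factor and a constant depending on a lower eigenvalue bound, the total variation distance is at most the root mean square of the largest partial correlation between the regressor in question and a selected regressor, plus a term for the probability of selecting a nearly singular model. The parameter need not be sparse, and there may be more regressors than observations. Conversely, for every design of full column rank the worst-case distance over parameters and tuning is at least a constant times the cube of the largest partial correlation of that regressor in any submodel. For designs with bounded condition number, the approximation holds uniformly if and only if this partial correlation tends to zero. For full-rank designs we also treat an estimated error-variance, with any positive number of degrees of freedom. The proofs rest on a Stein identity and a Poincar\'e inequality for the model selected by the Lasso.
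\end{abstract}

\section{Introduction}

In an orthogonal design the Lasso (Tibshirani (1996)) soft-thresholds each least-squares coefficient, and its distribution is fully understood; see P\"otscher and Leeb (2009). P\"otscher and Schneider (2011) developed the distribution theory of thresholding estimators for non-orthogonal designs, a growing number of regressors, and an estimated error-variance. For the Lasso itself in non-orthogonal designs they turned to simulation. They found that its marginal distributions resemble those of soft-thresholding unless the design is ill-conditioned. We ask when a component of the Lasso really has, approximately, the distribution of a soft-thresholded normal variable, allowing location, scale and threshold to adjust to the design.

For nonstochastic designs, Knight and Fu (2000) describe the limit distribution in fixed dimension as the minimizer of a random function. Zhou (2014) and Ewald and Schneider (2020) give exact finite-sample formulae, which involve all sign patterns and do not reveal the shape of a marginal in high dimension. Normal approximations for debiased versions of the Lasso, beginning with Zhang and Zhang (2014), require a very sparse parameter if the design is fixed. Without such sparsity, soft-thresholded normal limits are known when the design is \emph{random} and independent of the parameter. See Bayati and Montanari (2012), Miolane and Montanari (2021), Celentano, Montanari and Wei (2023), and Bellec and Zhang (2023) for Gaussian designs, and Li and Sur (2023) for rotationally invariant ones. Dudeja, Sen and Lu (2023) reduce the randomness needed to random column signs and a random parameter, and obtain results for averages over the components. Gorini, Jones, Kunisky and Pesenti (2026) analyze polynomial iterations on certain deterministic matrices. Thresholded normal distributions with component-specific parameters have also been derived for a given design by non-rigorous methods of statistical physics (Opper and Winther (2001), Takahashi and Kabashima (2020)). We know of no earlier theorem that provides such an approximation for a prescribed component when the design and a non-sparse parameter are both deterministic, and of no necessary condition.

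Here is an outline of the results. Scale the $k$ regressors to unit length, and assume for now that the smallest eigenvalue of $X'X$ is bounded away from zero. Let $\hS$ be the model selected by the Lasso. Let $\rho_i(S)$ be the largest absolute correlation between the least-squares estimator of $\theta_i$ and that of any other coefficient in the model $S\cup\{i\}$. We show that the $i$-th component of the Lasso is within total variation distance
\[
C\,\delta_i\sqrt{\log(2k/\delta_i)},\qquad \delta_i^2=E\,\rho_i(\hS)^2,
\]
of a soft-thresholded normal variable. This holds for every parameter, every tuning and every sample size. The quantity $\rho_i(\hS)$ can be read off the regression output. Theorem \ref{main} is more general: it uses the eigenvalue bound only near the selected model and so permits $k>n$. With $\Delta_i=\max_S\rho_i(S)$, the worst-case distance over parameters and tuning lies between $c\Delta_i^3$ and $C\Delta_i\sqrt{\log 2k}$. Neither the first power of $\Delta_i$ nor the factor $\sqrt{\log 2k}$ in the upper bound can be improved. If the largest eigenvalue is bounded as well, the worst-case distance tends to zero if and only if $\Delta_i\to0$.

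\bigskip

Three conclusions stand out.
\begin{itemize}
\item The resemblance to thresholding is governed by partial correlations, and not by the condition number. It can fail in well-conditioned autoregressive designs of any size, and it can hold in equicorrelated designs whose condition number diverges.
\item No randomness in the design or in the parameter is needed. When the design is a Gaussian sample with $k/n$ bounded away from one, the approximation holds conditionally on it, on average over the components, and simultaneously for all parameters, including those that depend on the design.
\item Functions of the selected model obey a variance inequality similar to the one for independent coin flips, provided they vary only on well-conditioned models.
\end{itemize}

Section \ref{model} introduces the setting. Section \ref{selected} concerns the selected model, and Section \ref{FS} contains the finite-sample approximation. Section \ref{LS} characterizes the designs for which the approximation is uniformly valid, and Section \ref{examples} treats specific designs. The proofs are collected in Section \ref{proofs}.

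\section{The Model and the Estimator\label{model}}

Let
\[
Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),
\]
where $X$ is a nonstochastic $n\times k$ matrix, $n,k\ge2$, with columns $x_1,\dots,x_k$. The Lasso $\hat\theta_L$ minimizes
\[
|Y-X\vartheta|^2+2\sigma\sum_{j=1}^k\lambda_j|\vartheta_j|,
\]
where $|\cdot|$ is the Euclidean norm and the tuning parameters $\lambda_j$ are positive. Since they may depend on $j$, we can and do take $|x_j|=1$. In an orthogonal design $\lambda_j$ corresponds to $n^{1/2}\eta_{j,n}$ in P\"otscher and Schneider (2011). The feasible version $\tilde\theta_L$ has the usual estimator $\hat\sigma$ in place of $\sigma$.

We work with the standardized quantities
\[
y=Y/\sigma=m+\xi,\qquad b=\hat\theta_L/\sigma,\qquad r=y-Xb,\qquad \hS=\{j:b_j\ne0\},
\]
where $m=X\theta/\sigma$ and $\xi\sim N(0,I_n)$. The first-order conditions are
\begin{equation}
|x_j'r|\le\lambda_j\ \text{ for all }j,\qquad x_j'r=\lambda_j\operatorname{sign}(b_j)\ \text{ for }j\in\hS. \label{kkt}
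\end{equation}
Thus $r$ is the projection of $y$ on the polyhedron $K=\{z:|x_j'z|\le\lambda_j\text{ for all }j\}$. \emph{Throughout we assume general position in the following sense:}
\begin{equation}
\text{for each }z\in K\text{ the vectors }x_j\text{ with }|x_j'z|=\lambda_j\text{ are linearly independent.}\tag{GP}
\end{equation}
This makes $b$ unique. It is automatic if $X$ has rank $k$. For columns drawn independently and uniformly from the sphere, it holds almost surely for all common values $\lambda_1=\dots=\lambda_k$ at once.

Put $G=X'X$, and let $X_S$ and $G_S$ be the submatrices belonging to $S\subseteq\{1,\dots,k\}$. We write $S\setminus j$ for $S\setminus\{j\}$. Let $\Pi_S$ be the projection on the orthogonal complement of the columns of $X_S$. For $j\in S\setminus i$ the partial correlation $\rho_{ij\cdot S}$ is the cosine of the angle between $\Pi_Tx_i$ and $\Pi_Tx_j$, where $T=S\setminus\{i,j\}$. It is used only if $G_{S\cup\{i\}}$ is nonsingular, and it is then minus the correlation of the least-squares estimators of $\theta_i$ and $\theta_j$ in the model $S\cup\{i\}$. Define
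\[
\rho_i(S)=\max_{j\in S\setminus i}|\rho_{ij\cdot S}|,\qquad Q_i(S)=|\Pi_{S\setminus i}\,x_i|^2,
\]
an empty maximum being zero.

Let $\soft(v,t)=\operatorname{sign}(v)(|v|-t)_+$, and let $Z$ denote a standard normal variable, with cdf $\Phi$ and pdf $\phi$. Let $\mathcal T$ be the family of distributions of $\soft(\mu+\tau Z,t)$ with $\mu\in\mathbb R$, $\tau>0$, $t\ge0$. These are the distributions of the known-variance soft-thresholding estimator. We measure the quality of the approximation by
\[
\mathcal E_i=\inf_{F\in\mathcal T}\dTV(b_i,F),
\]
where $\dTV$ is the supremum over Borel sets of the difference of probabilities. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

\section{The Selected Model\label{selected}}

For a function $f$ of subsets and $j\in S$ put $\partial_jf(S)=f(S)-f(S\setminus j)$. Although $f(\hS)$ is a step function of the data, it satisfies an exact Stein identity, in which only deletions from the selected model appear.

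\begin{theorem}\label{stein}
For every real function $f$,
\[
E\big[f(\hS)\,\xi\big]=E\Big[\sum_{j\in\hS}\partial_jf(\hS)\,(x_j'\xi)\,X_{\hS}G_{\hS}^{-1}e_j\Big],
\]
where $e_j$ is the coordinate vector of $\mathbb R^{\hS}$ with index $j$.
\end{theorem}

\begin{theorem}\label{poincare}
Let $0<\kappa\le1$, and suppose that $\partial_jf(S)=0$ for all $j\in S$ whenever $\lambda_{\min}(G_S)<\kappa$. With $M=\max_j|x_j'\xi|$,
\[
\Var f(\hS)\le6\kappa^{-3/2}\sqrt{\log 2k}\;E\Big[M\sum_{j\in\hS}\big(\partial_jf(\hS)\big)^2\Big].
\]
\end{theorem}

Bellec and Zhang (2021) bound the variance of the model size $|\hS|$, without an eigenvalue condition, by using that it is the divergence of the fit. Theorem \ref{poincare} applies to functions that have no such representation. Integrals over the boundaries between selection regions were used by Mikkelsen and Hansen (2018) to compute the degrees of freedom of least squares after the Lasso. Our additional step is to convert these boundary integrals back into expectations.

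\section{Finite-Sample Distributions\label{FS}}

\subsection{Known-Variance Case}

Fix $i$ and $0<\kappa\le1$. Call $S$ \emph{regular} if $\lambda_{\min}(G_{S\cup\{i,j\}})\ge\kappa$ for every $j\le k$. If $\lambda_{\min}(G)\ge\kappa$, all sets are regular. Define
\begin{equation}
\delta_i^2=E\big[\rho_i(\hS)^2\,\one(\hS\text{ regular})\big]+\min(n,k)\Pr(\hS\text{ not regular}). \label{delta}
\end{equation}
Further let
\[
q=E\,Q_i(\hS)\in(0,1],\qquad h=q\,b_i+x_i'r.
\]
Positivity of $q$ holds because $\Pr(\hS=\emptyset)>0$. By (\ref{kkt}) we have the exact relation
\begin{equation}
b_i=\soft(h,\lambda_i)/q. \label{exact}
\end{equation}
The variable $h/q$ is a fixed-design analogue of the degrees-of-freedom adjusted debiased Lasso of Javanmard and Montanari (2014).

\begin{theorem}\label{main}
Assume (GP) and $\delta_i\le1$, and let $\mu$ be the smallest median of $h$. There is $\tau\in[\kappa/2,\sqrt q\,]$ such that
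\begin{equation}
\dTV\big(b_i,\ \soft(\mu+\tau Z,\lambda_i)/q\big)\le\dTV\big(h,N(\mu,\tau^2)\big)\le C\kappa^{-5}\,\delta_i\sqrt{\log(2k/\delta_i)}, \label{bound}
\end{equation}
the right-hand side being zero if $\delta_i=0$.
\end{theorem}

\begin{remark}\normalfont
(i) In particular, the variable deletion probability $\Pr(b_i=0)$ equals $\Phi((\lambda_i-\mu)/\tau)-\Phi((-\lambda_i-\mu)/\tau)$ up to the error in (\ref{bound}). The bound does not distinguish between conservative and consistent tuning.

(ii) The approximating variable thresholds a normal variable with mean $\mu/q$ and variance $\tau^2/q^2\le1/q$ at $\lambda_i/q$. If $X$ has rank $k$, then $1/q\le(G^{-1})_{ii}$. So this variance never exceeds that of standardized least squares.

(iii) The theorem determines the shape of the distribution. The parameters $\mu,\tau,q$ depend on $X$, $\theta/\sigma$ and the tuning, and we give no closed form for them. In general $\mu/q\neq\theta_i/\sigma$, so the theorem does not by itself yield confidence intervals.
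\end{remark}

\subsection{Unknown-Variance Case}

Write $\mu(s),\tau(s),q(s)$ for the parameters in Theorem \ref{main} when the tuning parameters are $s\lambda_1,\dots,s\lambda_k$. Let $\tilde S$ be the model selected by $\tilde\theta_L$, and let $\hat s=\hat\sigma/\sigma$.

\begin{corollary}\label{unknown}
Suppose $n>k$ and $\lambda_{\min}(G)\ge\kappa$, and put $\tilde\delta_i^2=E\rho_i(\tilde S)^2$. With $Z$ independent of $\hat s$,
\[
\dTV\Big(\tilde\theta_{L,i}/\sigma,\ \soft\big(\mu(\hat s)+\tau(\hat s)Z,\hat s\lambda_i\big)/q(\hat s)\Big)\le C\kappa^{-5}\,\tilde\delta_i\sqrt{\log(2k/\tilde\delta_i)}.
\]
\end{corollary}

As for the thresholding estimators of P\"otscher and Schneider (2011), estimating the variance results in a mixture over the distribution of $\hat\sigma/\sigma$. The bound holds even if $n-k=1$.

\section{Uniform Approximation: A Necessary and Sufficient Condition\label{LS}}

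In this section the variance is known and $X$ has rank $k$. Let
\[
A_i=\sup_{\theta,\sigma,\lambda_1,\dots,\lambda_k}\mathcal E_i,\qquad \Delta_i=\max_S\rho_i(S).
\]
Both depend on the design only. Convergence of $A_i$ to zero means that the approximation is valid in the moving-parameter framework, along all sequences of parameters and tuning parameters.

\begin{theorem}\label{iff}
(a) For every design of rank $k$ we have $A_i\ge c\,\Delta_i^3$. This remains true if the supremum is restricted to $\lambda_1=\dots=\lambda_k$.

(b) If $\lambda_{\min}(G)\ge\kappa$, then $A_i\le C\kappa^{-5}\Delta_i\sqrt{\log2k}$.

(c) Consider a sequence of designs and of indices $i$, with arbitrary $k\le n$, for which all eigenvalues of $G$ lie in a fixed interval $[\kappa,1/\kappa]$. Then $A_i\to0$ if and only if $\Delta_i\to0$.
\end{theorem}

\begin{proposition}\label{sharp}
(a) For every large $k$ there is a design with eigenvalues of $G$ in $[1/6,6]$ and an index $i$ such that $\Delta_i\le(k-1)^{-1/2}$ and $A_i\ge ck^{-1/2}$.

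(b) There is a sequence of designs with $k\to\infty$ and $\lambda_{\min}(G)\ge1/2$, and an index $i$, such that $\Delta_i=O((\log k)^{-1/2})$ and $\liminf A_i>0$.
\end{proposition}

By Part (a), no higher power of $\Delta_i$ is possible in Theorem \ref{iff}(b). By Part (b), the factor $\sqrt{\log2k}$ cannot be replaced by one of smaller order, and the upper eigenvalue bound in Theorem \ref{iff}(c) cannot be dropped.

\begin{remark}\normalfont
The lower bounds are obtained with large tuning parameters. They do not say that the approximation fails at every parameter. We do not determine the exact order of $A_i$ for each design. Nor do we treat the adaptive Lasso with least-squares weights, whose selection regions are not polyhedral.
\end{remark}

\section{Examples\label{examples}}

We begin with the two types of design simulated by P\"otscher and Schneider (2011).

\emph{Autoregressive design.} If $G_{jl}=\varrho^{|j-l|}$ with $0<|\varrho|<1$, the condition number is bounded in $k$. But $\Delta_i\ge|\varrho|$, so $A_i\ge c|\varrho|^3$ for every $i$ and every $k$. The worst-case discrepancy does not disappear asymptotically.

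\emph{Equicorrelated design.} If $G_{jl}=\varrho\in(0,1)$ for $j\ne l$, the condition number is of order $k$, while $\lambda_{\min}(G)=1-\varrho$. For $t=|S\setminus i|\ge1$ we have $\rho_i(S)=\varrho/(1+(t-1)\varrho)\le1/t$. Suppose, for instance, that $|\hS\setminus i|\ge\sqrt k$ with probability at least $1-1/k$. Then $\delta_i^2\le2/k$, and $\mathcal E_i=O(\sqrt{\log k/k})$ for fixed $\varrho$.

\emph{A deterministic design with uniform validity.} Let $k=2^d$, and let $H$ be Huang's (2019) signed adjacency matrix of the $d$-dimensional cube, which satisfies $H^2=dI$. Fix $0<a<1$ and put $G=I+aH/\sqrt d$. The eigenvalues are $1\pm a$, and $(G^{-1})_{ii}=1/(1-a^2)$, so no regressor is close to being orthogonal to the span of the others. Expand $G_S^{-1}$ in its Neumann series. The $t$-th term has norm at most $a^t$. Its off-diagonal entries are $O(d^{-1/2})$ for fixed $t$, because two distinct vertices are joined by $O(d^{(t-1)/2})$ walks of length $t$. Hence $\max_i\Delta_i\to0$ as $d\to\infty$, and Theorem \ref{iff}(c) gives $\max_iA_i\to0$.

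\emph{Gaussian designs.} In the next result, $\mathcal E_i$ and $\Pr$ refer to the errors only, with the design held fixed.

\begin{proposition}\label{gauss}
Let $X$ be obtained by normalizing the columns of a matrix of independent standard normal entries. Let $0<\gamma<1$ and $3\le s\le k$ satisfy
\[
\sqrt s+\sqrt{2\log\tbinom ks}\le\gamma\sqrt n.
\]
There are $C,c$, depending only on $\gamma$, and a set of designs of probability at least $1-2e^{-cn}-2e^{-k}$, on which the following holds simultaneously for all $\theta$, $\sigma$ and all tuning parameters satisfying (GP):
\[
\frac1k\sum_{i=1}^k\mathcal E_i\le C\sqrt{\log(nk)}\left(\sqrt{\frac{\log k}n}+\sqrt{n\Pr(|\hS|>s-2)}\right).
\]
If $s=k$, which is admissible when $k\le\gamma^2n$, the second term can be omitted.
\end{proposition}

For $k\le\gamma^2n$ the average error is thus $O(n^{-1/2}\log n)$, with no restriction on $\theta$ or on the tuning. For larger $k$ there is a restriction on the size of the selected model, and $s\log(ek/s)$ may be a small multiple of $n$.

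\section{Proofs\label{proofs}}

Put $\ell=\log2k>1$. We use $EM\le\sqrt{2\ell}$ and $EM^2\le C\ell$.

\subsection{Proofs for Section \ref{selected}}

For nonsingular $G_S$ and $j\in S$ let
\[
d_j=d_j(S)=|\Pi_{S\setminus j}x_j|,\qquad \nu_j=\nu_j(S)=\Pi_{S\setminus j}x_j/d_j .
\]
Then $\nu_j/d_j=X_SG_S^{-1}e_j$ and $d_j^{-2}=(G_S^{-1})_{jj}$. Hence $\lambda_{\min}(G_S)\ge\kappa$ implies
\begin{equation}
\kappa\le d_j^2\le1,\qquad \sum_{j\in S}(a'\nu_j)^2/d_j^2=|G_S^{-1}X_S'a|^2\le|a|^2/\kappa\quad\text{for all }a. \label{bessel}
\end{equation}

We use the polyhedral description of the Lasso, cf.\ Tibshirani and Taylor (2012). For a sign vector $s\in\{-1,0,1\}^k$ with support $S$, let $K_s=\{z\in K:x_j'z=s_j\lambda_j\text{ for }j\in S\}$. If $K_s\ne\emptyset$, define the \emph{cell}
\[
C_s=K_s+\operatorname{cone}\{s_jx_j:j\in S\}.
\]
By (GP), $K_s$ has dimension $n-|S|$. Its facets are the nonempty $K_{s^+}$, where $s^+$ extends $s$ by one nonzero sign. By (\ref{kkt}), the cells cover $\mathbb R^n$, and $\operatorname{sign}(b)=s$ in the interior of $C_s$. The map $y\mapsto b$ is continuous, and it is affine on each cell.

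Each $C_s$ is the orthogonal product of $K_s$ and a simplicial cone. Its facets are therefore of two kinds. The first kind consists of
\[
F_{s,j}=K_s+\operatorname{cone}\{s_lx_l:l\in S\setminus j\},\qquad j\in S.
\]
The second kind consists of the sets $F_{s^+,j}$, where $j$ is the index added in $s^+$. Thus $F_{s,j}$ separates $C_s$ from $C_{s\setminus j}$, where $s\setminus j$ is $s$ with its $j$-th sign set to zero. Its unit normal pointing into $C_s$ is $s_j\nu_j$. The key fact is that \emph{for $j\in S$ the vector $x_j$ is parallel to every facet of $C_s$ other than $F_{s,j}$.}

Call $g$ \emph{piecewise Lipschitz} if it agrees in the interior of each $C_s$ with a bounded Lipschitz function $g_s$ on $C_s$. Write $\nabla g$ for the gradient inside the cells, and $\partial_jg=g_s-g_{s\setminus j}$ for the jump on $F_{s,j}$. Let $\gamma_{z,t}$ be the density of $N(z,tI_n)$. For an expression $a$ depending on $(s,j,y)$ put
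\[
I_{z,t}[a]=\sum_s\sum_{j\in S}\int_{F_{s,j}}a\,\gamma_{z,t}\,d\mathcal H^{n-1},\qquad I=I_{m,1},
\]
where $\mathcal H^{n-1}$ is surface measure. Convolution of normal densities gives
\begin{equation}
E\,I_{m+\sqrt{1-t}\,\xi,\,t}[a]=I[a],\qquad 0<t\le1. \label{average}
\end{equation}
For piecewise Lipschitz $g$, the divergence theorem on each cell gives
\begin{equation}
\nabla_zE\,g(z+\sqrt t\,\xi)=t^{-1/2}E[\xi\,g(z+\sqrt t\,\xi)]=E\,\nabla g(z+\sqrt t\,\xi)+I_{z,t}[\partial_jg\;s_j\nu_j]. \label{grad}
\end{equation}
In the same way, for a smooth bounded vector field $W$ with bounded derivative,
\begin{equation}
E[g\,(\xi'W-\operatorname{div}W)]=E[W'\nabla g]+I[\partial_jg\;s_j\nu_j'W], \label{parts}
\end{equation}
all functions being evaluated at $y$.

Now let $a$ be bounded and Lipschitz on $C_s$ for each $(s,j)$. Apply the divergence theorem on $C_s$ to the field $a\gamma_{z,t}s_jx_j$. By the key fact only $F_{s,j}$ contributes, and there $\nu_j'x_j=d_j$. Summing over $s$ and $j$ yields
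\begin{equation}
I_{z,t}[a]=E\sum_{j\in\hS}\frac{s_j}{d_j}\Big(t^{-1/2}a\;x_j'\xi-x_j'\nabla a\Big), \label{volume}
\end{equation}
where the right-hand side, including $s$ and $\hS$, is evaluated at the data point $z+\sqrt t\,\xi$.

\pf{Proof of Theorem \ref{stein}} Apply (\ref{grad}) to $g=f(\hS)$, and then apply (\ref{volume}) to each coordinate of $\partial_jf\,s_j\nu_j$. The powers of $t$ cancel, so the identity holds with $\hS$ computed from $z+\sqrt t\,\xi$, for any $z$ and any $t>0$. $\blacksquare$

\begin{lemma}\label{var}
Let $g$ be piecewise Lipschitz, with $\partial_jg=0$ on $F_{s,j}$ whenever $\lambda_{\min}(G_S)<\kappa$. Then
\[
\Var g(y)\le2E|\nabla g|^2+6\kappa^{-1}\sqrt\ell\;I[(\partial_jg)^2].
\]
\end{lemma}

\noindent\textbf{Proof: }Let $g_t(z)=Eg(z+\sqrt t\,\xi)$. It\^o's isometry gives
\[
\Var g(y)=\int_0^1E|\nabla g_t(m+\sqrt{1-t}\,\xi)|^2\,dt.
\]
For a unit vector $a$, (\ref{volume}) and (\ref{bessel}) show that, for every $z$,
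\[
I_{z,t}\big[\one(\lambda_{\min}(G_S)\ge\kappa)(a'\nu_j)^2\big]\le t^{-1/2}\kappa^{-1}EM .
\]
By (\ref{grad}) and the Cauchy--Schwarz inequality,
\[
|\nabla g_t(z)|^2\le2E|\nabla g(z+\sqrt t\,\xi)|^2+2t^{-1/2}\kappa^{-1}\sqrt{2\ell}\;I_{z,t}[(\partial_jg)^2].
\]
Average over $z$ using (\ref{average}), and integrate over $t$. $\blacksquare$

\pf{Proof of Theorem \ref{poincare}} Apply Lemma \ref{var} to $g=f(\hS)$. By (\ref{volume}) and (\ref{bessel}), $I[(\partial_jf)^2]\le\kappa^{-1/2}E[M\sum_{j\in\hS}(\partial_jf)^2]$. $\blacksquare$

\subsection{Proofs for Section \ref{FS}}

We follow the Gaussian form of Stein's method due to Chatterjee (2009) and Nourdin and Peccati (2009). The second-order Poincar\'e inequalities usually used with it do not apply, because the gradient of $h$ is a step function. Lemma \ref{var} takes their place.

Let $\xi^*$ be an independent copy of $\xi$, and let $E^*$ denote expectation over $\xi^*$. For $0\le\alpha<1$ put
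\[
y_\alpha=m+\alpha\xi+\sqrt{1-\alpha^2}\,\xi^*,\qquad P_\alpha g(y)=E^*g(y_\alpha),\qquad T=\int_0^1P_\alpha\,d\alpha .
\]
For bounded measurable $H$ define
\[
W_\alpha(y)=(1-\alpha^2)^{-1/2}E^*[\xi^*H(y_\alpha)],\qquad W=\int_0^1W_\alpha\,d\alpha .
\]
Then $|W|\le2\sup|H|$. For $0<\alpha<1$ we have $W_\alpha=\alpha^{-1}\nabla P_\alpha H$, and the Ornstein--Uhlenbeck equation reads $\frac d{d\alpha}P_\alpha H=\xi'W_\alpha-\operatorname{div}W_\alpha$. Integrating (\ref{parts}) over $\alpha$ gives, for piecewise Lipschitz $g$,
\begin{equation}
\Cov(g,H)=E[W'\nabla g]+I[\partial_jg\;s_j\nu_j'W]. \label{cov}
\end{equation}
The choice $H=\operatorname{sign}(g-Eg)$ yields a form of an inequality of Pisier (1986):
\begin{equation}
E|g-Eg|\le2E|\nabla g|+2I[|\partial_jg|]. \label{pisier}
\end{equation}

Write $x=x_i$ and $Q=Q_i$, and let $\chi(S)$ be the indicator that $S$ is regular. Define
\[
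R(S)=\chi(S)\,\Pi_{S\setminus i}\,x,\qquad V=T[R(\hS)],\qquad \Theta=R(\hS)'V,\qquad \tau^2=E\Theta,
\]
as well as $p=\Pr(\chi(\hS)=0)$ and $\Gamma=I[|\partial_j\chi|]$. We abbreviate $R(\hS)$ to $R$. Note that $|R|\le1$, $|V|\le1$ and $x'R=|R|^2=\chi Q$. Also $Q\ge\kappa$ on regular sets.

\begin{lemma}\label{reduce}
If $p\le1/2$, then $\kappa/2\le\tau\le\sqrt q$, and for every $\varepsilon\in(0,1]$,
\[
\dTV\big(h,N(\mu,\tau^2)\big)\le C\kappa^{-3}\big\{\sd(x'R)+\sd(\Theta)+p+\varepsilon+\Gamma/\varepsilon\big\}.
\]
\end{lemma}

\noindent\textbf{Proof: }The operator $T$ is a positive self-adjoint contraction that fixes constants. Hence $|ER|^2\le\tau^2\le E|R|^2\le q$. Moreover $|ER|\ge E\,x'R\ge\kappa/2$. Denote the expression in braces by $B$.

\emph{Step 1: truncation.} On a cell with $i\notin S$ we have $b_i=0$ and $\nabla h=\Pi_Sx$. On a cell with $i\in S$, $x'r$ is constant and $\nabla h=q\,\Pi_{S\setminus i}x/Q(S)$. So on regular cells
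\begin{equation}
|\nabla h|\le\kappa^{-1/2},\qquad |\nabla h-R|\le\kappa^{-1/2}|q-Q|. \label{gradh}
\end{equation}
Let $H$ be $\chi(\hS)$ times the truncation of $h-\mu$ to $[-1/\varepsilon,1/\varepsilon]$. It is piecewise Lipschitz with $|\nabla H|\le\kappa^{-1/2}$. Since $h$ is continuous, $|\partial_jH|\le|\partial_j\chi|/\varepsilon$. Zero is a median of $H$, so (\ref{pisier}) gives $E|H|\le E|H-EH|\le2\kappa^{-1/2}+2\Gamma/\varepsilon$. By Markov's inequality,
\begin{equation}
\Pr(|H|=1/\varepsilon)\le2\kappa^{-1/2}\varepsilon+2\Gamma,\qquad \Pr(H\ne h-\mu)\le C\kappa^{-1/2}B. \label{trunc}
\end{equation}
Since $|q-E\,x'R|\le p$, we have $E[\chi|q-Q|]\le\sd(x'R)+p$. Together with (\ref{gradh}) and (\ref{trunc}) this shows
\begin{equation}
E|\nabla H-R|\le C\kappa^{-1/2}B. \label{HR}
\end{equation}

\emph{Step 2: the Stein kernel.} Let $W$ be the field associated with $H$ above, so that $|W|\le2/\varepsilon$. By (\ref{grad}) with $z=m+\alpha\xi$ and $t=1-\alpha^2$, and by (\ref{average}),
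\[
E|W_\alpha-P_\alpha\nabla H|\le I[|\partial_jH|]\le\Gamma/\varepsilon .
\]
Hence $E|W-V|\le\Gamma/\varepsilon+E|\nabla H-R|$. Using (\ref{HR}) we get
\begin{equation}
E|W'\nabla H-\tau^2|\le\kappa^{-1/2}E|W-V|+E|\nabla H-R|+\sd(\Theta)\le C\kappa^{-1}B. \label{kernel}
\end{equation}

\emph{Step 3: Stein's equation.} Let $f:\mathbb R\to[0,1]$ be continuous. The equation
\[
\tau^2\psi'(v)-(v-EH)\psi(v)=\tau^2\big(f(v)-Ef(EH+\tau Z)\big)
\]
has a continuously differentiable solution with $|\psi|\le\tau\sqrt{\pi/2}\le2$ and $|\psi'|\le2$; see Chen, Goldstein and Shao (2011, Lemma 2.4). The function $g=\psi(H)$ has jumps $|\partial_jg|\le4|\partial_j\chi|$. So (\ref{cov}) gives
\[
\tau^2|Ef(H)-Ef(EH+\tau Z)|\le2E|W'\nabla H-\tau^2|+8\Gamma/\varepsilon .
\]
Continuous $f$ suffice to compute the total variation distance. By (\ref{trunc}), (\ref{kernel}) and $\tau\ge\kappa/2$,
\[
B_0:=\dTV\big(h,N(\mu+EH,\tau^2)\big)\le C\kappa^{-3}B.
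\]
Finally, $\mu$ is a median of $h$, so $\Phi(|EH|/\tau)-1/2\le B_0$. The distance between $N(\mu+EH,\tau^2)$ and $N(\mu,\tau^2)$ is $2\Phi(|EH|/(2\tau))-1\le2B_0$. $\blacksquare$

\pf{Proof of Theorem \ref{main}} The first inequality follows from (\ref{exact}). Let $w(S)=\rho_i(S)$ if $S$ is regular, and $w(S)=\sqrt{\min(n,k)}$ otherwise. Then $\delta^2:=\delta_i^2=Ew^2$, where $w=w(\hS)$. Put
\begin{equation}
\varepsilon^2=\sqrt\ell\;E\big[(M+\sqrt\ell\,)w^2\big]. \label{eps}
\end{equation}
Note that $p\le\delta^2/2\le1/2$ and $p\le\delta\le\varepsilon$. We show that the distance in (\ref{bound}) is at most $C\kappa^{-5}\varepsilon$.

\emph{Jumps of $R$.} Subsets of regular sets are regular, and neither $\chi$ nor $R$ is affected by adding or deleting $i$. If $\partial_jR(S)\ne0$ or $\partial_j\chi(S)\ne0$, then $S\setminus j$ is regular, and therefore $\lambda_{\min}(G_S)\ge\kappa$. If $S$ is regular and $j\in S\setminus i$, then with $\nu=\nu_j(S\setminus i)$,
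\[
\partial_jR(S)=-(x'\nu)\,\nu,\qquad |x'\nu|\le|\rho_{ij\cdot S}|.
\]
If $S$ is not regular, then $|\partial_jR(S)|\le1$, and $|S|\le w(S)^2$ for every $S$ that can be selected. With (\ref{bessel}) we obtain, for all such $S$, regular or not, and all $a$,
\begin{equation}
\sum_{j\in S}\big(a'\partial_jR(S)\big)^2\le\kappa^{-1}w(S)^2|a|^2. \label{jumps}
\end{equation}
For regular $S$ we also have $\sum_j|\partial_jR(S)|^2\le1/\kappa$.

\emph{The terms $\Gamma$ and $\sd(x'R)$.} The jump $\partial_j\chi(S)$ vanishes for regular $S$. By (\ref{volume}), and by Theorem \ref{poincare} together with (\ref{jumps}),
\begin{equation}
\Gamma\le\kappa^{-1/2}E[Mw^2]\le\kappa^{-1/2}\varepsilon^2,\qquad \Var(x'R)\le6\kappa^{-5/2}\varepsilon^2. \label{first}
\end{equation}

\emph{The Jacobian of $V$.} The field $V$ is continuously differentiable. Its Jacobian $J$ satisfies
\[
a'J\tilde a=\int_0^1\frac{\alpha}{\sqrt{1-\alpha^2}}\,E^*\big[a'R(\hS(y_\alpha))\;\tilde a'\xi^*\big]\,d\alpha .
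\]
The weight integrates to one, so $\|J\|\le1$ in operator norm. For a better bound, apply Theorem \ref{stein}, in the form stated in its proof, to $f=a'R$ and the noise $\xi^*$. Let $M^*=\max_j|x_j'\xi^*|$. By (\ref{bessel}), (\ref{jumps}) and the Cauchy--Schwarz inequality, for unit vectors $a$ and $\tilde a$ the inner expectation is at most
\[
\kappa^{-1}E^*\big[M^*w(\hS(y_\alpha))\big]\le C\kappa^{-1}\sqrt\ell\,\big(E^*w(\hS(y_\alpha))^2\big)^{1/2}
\]
in absolute value. Since $y_\alpha$ is distributed as $y$, Jensen's inequality gives
\begin{equation}
E\|J\|^2\le C\kappa^{-2}\ell\delta^2\le C\kappa^{-2}\varepsilon^2. \label{J}
\end{equation}

\emph{The term $\sd(\Theta)$.} The function $\Theta$ is piecewise Lipschitz, with $|\nabla\Theta|\le\|J\|$ and $\partial_j\Theta=V'\partial_jR$. By (\ref{volume}),
\[
I[(\partial_j\Theta)^2]\le\kappa^{-1/2}E\Big[M\sum_{j\in\hS}(V'\partial_jR)^2+2\|J\|\sum_{j\in\hS}|V'\partial_jR|\,|\partial_jR|\Big].
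\]
The last sum is at most $w/\kappa$ if $\hS$ is regular, and at most $w^2$ otherwise. Using (\ref{jumps}) and $\|J\|\le1$,
\[
I[(\partial_j\Theta)^2]\le\kappa^{-3/2}E\big[Mw^2+2w\|J\|+2w^2\big].
\]
By (\ref{J}), $\sqrt\ell\,E[w\|J\|]\le C\kappa^{-1}\varepsilon^2$. So Lemma \ref{var} gives
\begin{equation}
\Var\Theta\le C\kappa^{-7/2}\varepsilon^2. \label{second}
\end{equation}

\emph{Conclusion.} If $0<\varepsilon\le1$, insert (\ref{first}) and (\ref{second}) in Lemma \ref{reduce} to get the bound $C\kappa^{-5}\varepsilon$. If $\varepsilon>1$ this bound is trivial. If $\varepsilon=0$, let the free parameter in Lemma \ref{reduce} tend to zero.

It remains to estimate $\varepsilon$ when $\delta>0$. For $t\ge1$ we have $E(M-t)_+\le ke^{-t^2/2}$. Since $w^2\le k$, it follows that $E[Mw^2]\le t\delta^2+k^2e^{-t^2/2}$. The choice $t=2\sqrt{\log(2k/\delta)}$ gives $\varepsilon^2\le C\delta^2\log(2k/\delta)$. $\blacksquare$

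\pf{Proof of Corollary \ref{unknown}} The Lasso depends on $Y$ only through $X'Y$ and $\hat\sigma$, and these are independent. Conditionally on $\hat s=s$, it is therefore the known-variance Lasso with tuning parameters $s\lambda_j$. All sets are regular. Apply Theorem \ref{main} conditionally and integrate over $s$. The total variation distance is convex, and $v\mapsto\sqrt{v\log(2k/\sqrt v)}$ is concave on $[0,1]$. $\blacksquare$

\subsection{Proofs for Section \ref{LS}}

The lower bounds come from least squares over a cone. Write $\mathcal N(U)$ for the total variation distance from the distribution of $U$ to the family of normal distributions.

\begin{lemma}\label{cone}
Let $X$ have rank $k$, let $S_0\ni i$ and $S_1$ be disjoint index sets, and let $a\in\mathbb R^k$. Let $v$ minimize $|\xi-Xv|^2+2a'v$ subject to $v_j\ge0$ for $j\in S_1$ and $v_j=0$ for $j\notin S_0\cup S_1$. Then $A_i\ge\mathcal N(v_i)/2$, even if only common tuning parameters are admitted.
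\end{lemma}

\noindent\textbf{Proof: }First, a distribution $F\in\mathcal T$ is within distance $F(\{0\})$ of a normal distribution. Indeed, suppose $\mu\ge0$ without loss of generality. The density of the absolutely continuous part of $\soft(\mu+\tau Z,t)$ equals that of $N(\mu-t,\tau^2)$ on $(0,\infty)$, and is no larger on $(-\infty,0)$. Since $F(\{0\})\le\dTV(b_i,F)+\Pr(b_i=0)$, we obtain
\[
\mathcal N(b_i)\le2\mathcal E_i+\Pr(b_i=0).
\]
Now take all $\lambda_j=\lambda$ and $\sigma=1$. Let $b^\circ_j=\lambda\one(j\in S_0)$, $z^\circ_j=\lambda\one(j\in S_0\cup S_1)$ and $\theta=b^\circ+G^{-1}(z^\circ-a)$. Then
\[
X'\big(y-X(b^\circ+v)\big)=z^\circ+\big[X'(\xi-Xv)-a\big].
\]
The vector in square brackets does not depend on $\lambda$. It vanishes on $S_0$ and wherever $v_j>0$, and it is nonpositive on $S_1$. Hence, with probability tending to one as $\lambda\to\infty$, the vector $b^\circ+v$ satisfies (\ref{kkt}) and $b_i=\lambda+v_i>0$. Let $\lambda\to\infty$. $\blacksquare$

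\bigskip

Every normal characteristic function $f$ satisfies $f(2t)=f(t)^3f(-t)$. Two characteristic functions differ by at most twice the total variation distance. So if $U$ has characteristic function $f$, then
\begin{equation}
10\,\mathcal N(U)\ge|f(2t)-f(t)^3f(-t)|\quad\text{for all }t. \label{cf}
\end{equation}
Let $f_+$ be the characteristic function of $Z_+$. The third cumulant of $Z_+$ is $c_3=(2\pi)^{-1/2}(1/2+1/\pi)>0$. A cumulant expansion gives
\begin{equation}
\frac{f_+(2t)}{f_+(t)^3f_+(-t)}=\exp\big(-\mathrm i\,c_3t^3+O(t^4)\big)\quad\text{as }t\to0. \label{cumulant}
\end{equation}

\pf{Proof of Theorem \ref{iff}} (a) Choose $S$ and $j$ such that $\rho=\rho_{ij\cdot S}$ satisfies $|\rho|=\Delta_i$. Apply Lemma \ref{cone} with $S_0=(S\cup\{i\})\setminus j$, $S_1=\{j\}$ and $a=0$. Let $\hat v$ be the unconstrained least-squares estimator from $\xi$ in the model $S\cup\{i\}$. After standardization, $\hat v_j=Z_2$ and $\hat v_i=\sqrt{1-\rho^2}\,Z_1-\rho Z_2$, with independent standard normal $Z_1,Z_2$. The constraint replaces $\hat v_j$ by its positive part, and the other coefficients are refitted. Thus $v_i$ is a multiple of
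\[
U=\sqrt{1-\rho^2}\,Z_1-\rho\,(Z_2)_+ .
\]
For a sufficiently small absolute constant $t$, (\ref{cf}) and (\ref{cumulant}) give $\mathcal N(U)\ge c|\rho|^3$.

(b) All sets are regular and $w\le\Delta_i$. So $\varepsilon^2\le C\ell\Delta_i^2$ in (\ref{eps}), and the claim follows from the proof of Theorem \ref{main}.

(c) Necessity follows from (a). For sufficiency, constants may depend on $\kappa$, and ``uniformly'' refers to all designs obeying the eigenvalue bounds, all $i$, all parameters and all tuning parameters. We have $p=\Gamma=0$. By Lemma \ref{reduce} it is enough to show that $\sd(x'R)+\sd(\Theta)\to0$ uniformly as $\Delta_i\to0$.

\emph{Step 1: interpolation between models.} Let $X_-$ be $X$ without its $i$-th column. Put $B=I-\kappa X_-'X_-$ and $g=\kappa X_-'x$, so that $\|B\|\le1-\kappa^2$. For a diagonal matrix $D$ with entries in $[0,1]$ define
\[
v(D)=(I-BD)^{-1}g,\qquad \beta(D)=Dv(D),\qquad \mathcal R(D)=x-X_-\beta(D).
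\]
These vectors have norm at most $C$, and $v(D)=\beta(D)+\kappa X_-'\mathcal R(D)$.

Suppose $D$ is the indicator matrix of a set $S\not\ni i$. Then $x_j'\mathcal R(D)=0$ for $j\in S$, so $\mathcal R(D)=\Pi_Sx$. Furthermore $v_j(D)=x'\nu_j(S)/d_j(S)$ for $j\in S$, and $v_j(D)=\kappa x_j'\Pi_Sx$ for $j\notin S$. Hence $\max_j|v_j(D)|\le C\Delta_i$ for such $D$.

This bound extends to all $D$. Indeed, by the Sherman--Morrison formula, changing one entry of $D$ by $t$ adds to $v(D)$ a fixed vector times $t/(1-ta)$, for some scalar $a$. The denominator does not vanish while the entry stays in $[0,1]$, so this factor is monotone in $t$. Thus $v(D)$ lies on the segment between the two vectors obtained by setting that entry to $0$ and to $1$. By induction, $v(D)$ is a convex combination of its values at indicator matrices.

From $\beta(D)-\beta(\bar D)=(I-\bar DB)^{-1}(D-\bar D)v(D)$ we get
\begin{equation}
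|\mathcal R(D)-\mathcal R(\bar D)|\le C|(D-\bar D)v(D)|. \label{interp}
\end{equation}
Let $\hat D$ be the indicator matrix of $\hS\setminus i$, so that $R=\mathcal R(\hat D)$. For $\eta>0$ let $D^\eta$ have entries $\min(|b_j|/\eta,1)$, and put $R^\eta=\mathcal R(D^\eta)$. The map $y\mapsto b$ is $\kappa^{-1/2}$-Lipschitz, because $Xb$ is $1$-Lipschitz. By (\ref{interp}), $R^\eta$ is a Lipschitz function of $y$ with constant $C\Delta_i/\eta$, and
\begin{equation}
E|R-R^\eta|^2\le C\sum_{j\ne i}E\big[v_j(\hat D)^2\,\one(0<|b_j|<\eta)\big]. \label{smooth}
\end{equation}
The same Lipschitz bound, with another $C$, holds for $x'R^\eta$ and for $(R^\eta)'TR^\eta$. The Gaussian Poincar\'e inequality now gives
\begin{equation}
\sd(x'R)+\sd(\Theta)\le C\Delta_i/\eta+C\big(E|R-R^\eta|^2\big)^{1/2}. \label{split}
\end{equation}
It remains to show that (\ref{smooth}) tends to zero uniformly as $\eta\to0$.

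\emph{Step 2: small coefficients are rare.} If $b_j(y)>0$, then (\ref{kkt}) shows that $b_j(y+tx_j)=b_j(y)+t$ for $t\ge-b_j(y)$. The analogous statement holds if $b_j(y)<0$. So on each line parallel to $x_j$, the set where $0<|b_j|<\eta$ has length at most $2\eta$. Hence
\begin{equation}
\Pr(0<|b_j|<\eta)\le\eta. \label{small}
\end{equation}
Also $E(b_j(y)-b_j(y_\alpha))^2\le2(1-\alpha)E|\nabla b_j|^2\le2(1-\alpha)/\kappa$. Therefore, for every $\eta>0$,
\begin{equation}
\Pr\big(\hat D_{jj}(y)\ne\hat D_{jj}(y_\alpha)\big)\le2\eta+4(1-\alpha)/(\kappa\eta^2). \label{flip}
\end{equation}
In particular, the left-hand side tends to zero uniformly as $\alpha\uparrow1$.

\emph{Step 3: uniform integrability.} Call a family of random vectors $U(y)$ \emph{stable} if $|U|$ is uniformly bounded and $E|U(y)-U(y_\alpha)|^2\to0$ uniformly as $\alpha\uparrow1$. Nelson's (1973) hypercontractive inequality states that $\|P_\alpha f\|_{1+\alpha^{-2}}\le\|f\|_2$. Combined with H\"older's inequality, it gives for any events $\mathcal A_j$ of probability at most $p_0$
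\[
\sum_jE[U_j^2\one_{\mathcal A_j}]\le2E|U-P_\alpha U|^2+2\,p_0^{(1-\alpha^2)/(1+\alpha^2)}E|U|^2 .
\]
Choosing first $\alpha$ and then $p_0$, we see that for stable $U$
\begin{equation}
\sum_jE[U_j^2\one_{\mathcal A_j}]\to0\quad\text{uniformly as }p_0\to0. \label{ui}
\end{equation}
If $U$ is stable, then so is $\hat DU$. This follows from (\ref{flip}), (\ref{ui}) and
\[
|\hat D(y)U(y)-\hat D(y_\alpha)U(y_\alpha)|\le|(\hat D(y)-\hat D(y_\alpha))U(y)|+|U(y)-U(y_\alpha)|.
\]
By induction, $(B\hat D)^lg$ is stable for each $l$. The series $v(\hat D)=\sum_{l\ge0}(B\hat D)^lg$ converges uniformly, so $v(\hat D)$ is stable. By (\ref{small}) and (\ref{ui}), the right-hand side of (\ref{smooth}) tends to zero uniformly as $\eta\to0$. Taking $\eta=\sqrt{\Delta_i}$ in (\ref{split}) completes the proof; the case $\Delta_i=0$ is covered by (b). $\blacksquare$

\pf{Proof of Proposition \ref{sharp}} We index the regressors by $0,\dots,N$, where $k=N+1$, and take $i=0$. We display unnormalized columns; normalization affects neither the partial correlations nor the conclusion of Lemma \ref{cone}. In that lemma we take $S_0=\{0\}$ and $S_1=\{1,\dots,N\}$. The vectors $e_*,e_0,\dots,e_N$ below are orthonormal, and $\xi_*,\xi_0,\dots,\xi_N$ are the corresponding coordinates of $\xi$.

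(a) Take the columns $e_0$ and $e_j+N^{-1/2}e_0$, $1\le j\le N$. The squared singular values of this matrix lie in $[(3-\sqrt5)/2,(3+\sqrt5)/2]$, and its squared column norms lie in $[1,2]$. This gives the eigenvalue bounds. In a model $\{0\}\cup S$ with $S\subseteq S_1$, the least-squares coefficients from $\xi$ are $\xi_0-N^{-1/2}\sum_{j\in S}\xi_j$ and $\xi_j$, $j\in S$. Hence $\Delta_0\le N^{-1/2}$. With $a=0$ we get
\[
v_0=\xi_0-N^{-1/2}\sum_{j=1}^N(\xi_j)_+ .
\]
Its characteristic function is $f(t)=e^{-t^2/2}f_+(-t/\sqrt N)^N$, and $|f(1)|\ge c$ for large $N$. By (\ref{cumulant}),
\[
f(2)/(f(1)^3f(-1))=\exp\big(\mathrm i\,c_3N^{-1/2}+O(N^{-1})\big).
\]
Now apply (\ref{cf}) and Lemma \ref{cone}.

(b) Let $L\to\infty$ and $N=\lceil L^3/\phi(L)\rceil$, so that $\log k\sim L^2/2$. Take the columns $e_0+e_*$ and $e_j+e_0/L$, $1\le j\le N$. Their Gram matrix is $I+zz'$ with $z=(1,1/L,\dots,1/L)'$. After normalization, the smallest eigenvalue is at least $1/2$. For a model $S\ni0$, the inverse Gram matrix is $I-z_Sz_S'/(1+|z_S|^2)$. Its diagonal entries are at least $1/2$, and its entries $(0,j)$, $j\ne0$, are at most $1/(2L)$ in absolute value. Hence $\Delta_0\le1/L$.

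Take $a=(0,L,\dots,L)'$, and let $t=\xi_0-v_0-\sum_{j\ge1}v_j/L$. The first-order conditions are $v_0=\xi_*+t$ and $v_j=(\xi_j+t/L-L)_+$. Therefore
\[
2t+\Psi(t)=\xi_0-\xi_*,\qquad\text{where }\Psi(t)=L^{-1}\sum_{j=1}^N(\xi_j+t/L-L)_+ .
\]
As $\zeta\to\infty$ we have $E(Z-\zeta)_+\sim\phi(\zeta)/\zeta^2$ and $E(Z-\zeta)_+^2\sim2\phi(\zeta)/\zeta^3$. So for each fixed argument $t$, $E\Psi(t)\to e^t$ and $\Var\Psi(t)=O(L^{-2})$. Since $\Psi$ is monotone, the solution $t$ converges in probability to the solution $t_\infty$ of $2t_\infty+e^{t_\infty}=\xi_0-\xi_*$. Consequently
\[
v_0\to\tfrac12(\xi_0+\xi_*)-\tfrac12e^{t_\infty}\quad\text{in probability.}
\]
The two terms are independent, and the second is nondegenerate and of constant sign. By Cram\'er's decomposition theorem the limit is not normal. Weak limits of normal distributions are normal or degenerate, so $\liminf\mathcal N(v_0)>0$. Lemma \ref{cone} completes the proof. $\blacksquare$

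\subsection{Proofs for Section \ref{examples}}

\textbf{Proof of Proposition \ref{gauss}: }Constants may depend on $\gamma$. Let $\Xi$ be the unnormalized design, with $N(0,1/n)$ entries and columns $\Xi_i$. For $|S|=s$, the singular values of $\Xi_S$ lie within $\sqrt{s/n}+t$ of one, with probability at least $1-2e^{-nt^2/2}$; see Davidson and Szarek (2001, Theorem II.13). By a union bound, with probability at least $1-2e^{-cn}$ all submatrices with at most $s$ columns have singular values in $[(1-\gamma)/2,2]$. Call this event $\Omega$, and let $\kappa=(1-\gamma)^2/16$.

Let $\mathcal S$ consist of the sets of size at most $s-2$, or of all sets if $s=k$. On $\Omega$, every $S\in\mathcal S$ is regular for every $i$. We claim that, outside a further event of probability at most $2e^{-k}$,
\begin{equation}
\sum_{i=1}^k\rho_i(S)^2\le Ck\log k/n\quad\text{for all }S\in\mathcal S. \label{rows}
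\end{equation}

\emph{Indices $i\notin S$.} On $\Omega$ we have $\rho_i(S)^2\le C\zeta_i/n$, where $\zeta_i=n\max_{j\in S}(\Xi_i'\nu_j(S))^2$. Given $\Xi_S$, the $\zeta_i$ are independent and satisfy $Ee^{\zeta_i/4}\le\sqrt2\,k$. By Markov's inequality and a union bound over at most $2^k$ sets, $\sum_{i\notin S}\zeta_i\le Ck\log k$ for all $S\in\mathcal S$, with probability at least $1-e^{-k}$.

\emph{Indices $i\in S$.} We may assume $|S|\ge2$. Let $\Sigma=(\Xi_S'\Xi_S)^{-1}$. On $\Omega$ we have $|\rho_{ij\cdot S}|\le4|\Sigma_{ij}|$. Fix a map $j:S\to S$ without fixed points and a unit vector $a\in\mathbb R^S$, and put
\[
f(\Xi_S)=\sum_{i\in S}a_i\Sigma_{i,j(i)}.
\]
On the set of matrices with singular values in $[(1-\gamma)/2,2]$, the function $f$ is $C$-Lipschitz in the Frobenius norm. This set is invariant under sign changes of columns, and on it the average of $f$ over all such changes is zero. Extend $f$ to a $C$-Lipschitz function on all matrices, and subtract from the extension its average over sign changes. The result is $2C$-Lipschitz, has mean zero, and agrees with $f$ on $\Omega$. By Gaussian concentration it exceeds $t$ with probability at most $e^{-cnt^2}$.

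Take a union bound over at most $2^k$ sets, $k^k$ maps, and $5^k$ points of a $1/2$-net of unit vectors $a$. With probability at least $1-e^{-k}$ we obtain, on $\Omega$, that $\sum_{i\in S}\max_{j\ne i}\Sigma_{ij}^2\le Ck\log k/n$ for all $S\in\mathcal S$. This proves (\ref{rows}).

The event on which (\ref{rows}) holds does not involve $\theta$, $\sigma$ or the tuning. On it, (\ref{delta}) gives
\[
\frac1k\sum_{i=1}^k\delta_i^2\le C\log k/n+n\Pr(\hS\notin\mathcal S).
\]
Theorem \ref{main} implies $\mathcal E_i\le C(\delta_i+1/n)\sqrt{\log(nk)}$, and this bound is trivial if $\delta_i>1$. Average over $i$ and apply the Cauchy--Schwarz inequality. $\blacksquare$

\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bayati, M. \& A. Montanari (2012): The LASSO risk for Gaussian matrices. \emph{IEEE Transactions on Information Theory} 58, 1997--2017.

Bellec, P.~C. \& C.-H. Zhang (2021): Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.

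Bellec, P.~C. \& C.-H. Zhang (2023): Debiasing convex regularized estimators and interval estimation in linear models. \emph{Annals of Statistics} 51, 391--436.

Celentano, M., Montanari, A. \& Y. Wei (2023): The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Annals of Statistics} 51, 2194--2220.

Chatterjee, S. (2009): Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

Chen, L.~H.~Y., Goldstein, L. \& Q.-M. Shao (2011): \emph{Normal Approximation by Stein's Method}. Springer.

Davidson, K.~R. \& S.~J. Szarek (2001): Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.

Dudeja, R., Sen, S. \& Y.~M. Lu (2023): Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

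Ewald, K. \& U. Schneider (2020): On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. \emph{Electronic Journal of Statistics} 14, 944--969.

Gorini, N., Jones, C., Kunisky, D. \& L. Pesenti (2026): Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Huang, H. (2019): Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics} 190, 949--955.

Javanmard, A. \& A. Montanari (2014): Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. \emph{IEEE Transactions on Information Theory} 60, 6522--6554.

Knight, K. \& W. Fu (2000): Asymptotics for lasso-type estimators. \emph{Annals of Statistics} 28, 1356--1378.

Li, Y. \& P. Sur (2023): Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

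Mikkelsen, F.~R. \& N.~R. Hansen (2018): Degrees of freedom for piecewise Lipschitz estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 54, 819--841.

Miolane, L. \& A. Montanari (2021): The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics} 49, 2313--2335.

Nelson, E. (1973): The free Markoff field. \emph{Journal of Functional Analysis} 12, 211--227.

Nourdin, I. \& G. Peccati (2009): Stein's method on Wiener chaos. \emph{Probability Theory and Related Fields} 145, 75--118.

Opper, M. \& O. Winther (2001): Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Physical Review E} 64, 056131.

Pisier, G. (1986): Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.

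P\"otscher, B.~M. \& H. Leeb (2009): On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of Multivariate Analysis} 100, 2065--2082.

P\"otscher, B.~M. \& U. Schneider (2011): Distributional results for thresholding estimators in high-dimensional Gaussian regression models. \emph{Electronic Journal of Statistics} 5, 1876--1934.

Takahashi, T. \& Y. Kabashima (2020): Semi-analytic approximate stability selection for correlated data in generalized linear models. arXiv:2003.08670.

Tibshirani, R. (1996): Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society Series B} 58, 267--288.

Tibshirani, R.~J. \& J. Taylor (2012): Degrees of freedom in lasso problems. \emph{Annals of Statistics} 40, 1198--1232.

Zhang, C.-H. \& S.~S. Zhang (2014): Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society Series B} 76, 217--242.

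Zhou, Q. (2014): Monte Carlo simulation for lasso-type problems by estimator augmentation. \emph{Journal of the American Statistical Association} 109, 1495--1516.

\endgroup

\end{document}
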